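\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem*{hpD}{Assumption D$'$}
\newtheorem*{hpK}{Assumption K$'$}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of asymptotic normality for a significance test of functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel test of Maistre and Patilea for the effect of a functional covariate on a Hilbert space valued response is revisited. Their main theorem says that the studentized statistic has a standard normal limit under the null hypothesis. We prove it from first principles, under slightly weaker assumptions. Removing two observations from the statistic leads to a differential equation for its characteristic function, in which the variance estimator of the test appears directly. The argument requires no limit theorem for martingales or quadratic forms, no empirical process bound and no expansion of the fourth moment of the statistic. Consistency against fixed and local alternatives is also given a short proof.
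\end{abstract}

\section{Introduction}\label{intro}

Let $U$ and $W$ be random elements of real separable Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $Z$ be a random vector in $\R^q$, $q\geq1$. Given $n$ independent copies of $(U,Z,W)$, one wishes to decide whether
\begin{equation}\label{null}
\E[U\mid Z,W]=0\qquad\text{a.s.}
\end{equation}
When $U$ is a centered response, this says that the covariates have no effect on its mean. When $U$ is the error term of a regression model, it says that the model is correctly specified.

\citet{MP}, hereafter MP, introduced a test of (\ref{null}) that smooths only in $Z$. Their main result, Theorem 3.1, is the asymptotic normality of the test statistic under (\ref{null}). They condition on the covariates and invoke a central limit theorem of \citet{dJ} for generalized quadratic forms. This requires a Lindeberg-type condition, together with bounds on the row sums and eigenvalues of a random matrix, which they derive from a maximal inequality of \citet{vdVW}.

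Several other routes to normal limits for degenerate $U$-statistics are known. \citet{Hall} used the martingale central limit theorem. His criterion is the most convenient one to quote, but it can fail under the assumptions of MP; see Remark \ref{rem_hall}. \citet{JJ} treated bounded kernels, under a condition similar to the relation $\kappa=o(\tau)$ below. \citet{Robins} partitioned the covariate space and combined Lyapunov's theorem with a moment inequality for $U$-statistics. \citet{RR} and \citet{DP} obtained rates by Stein's method of exchangeable pairs, and \citet{Liu} used Stein couplings to allow for dependent data.

The martingale and exchangeable pair proofs add or resample one observation at a time. They must then show that a conditional variance concentrates, which brings in products of the kernel around cycles of four observations. Studentization is a further step. Here we remove a \emph{pair} of observations. The only quantity that has to concentrate is then the variance estimator of the test, and no moment involving more than three observations is needed.

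The tools are classical. The differential equation for the characteristic function is the version of the method of \citet{Stein} due to \citet{Tikh}. Setting apart the summands that share an index with a given one is the decomposition of \citet{BE} and \citet{BKR}. \citet{CR} note that it applies to quadratic forms, and these three papers are the closest to the present one in method. What we add is the use of the factorization (\ref{key}) below, followed by the inequality behind Schur's test. Together they dispose of the dependence between the summands in a few lines.

Section \ref{sec_met} describes the argument and recalls the statistic. Section \ref{sec_asy} states the results, which contain Theorems 3.1 and 3.2 of MP. Their extensions to the bootstrap and to estimated covariates are not discussed. Complete proofs are in Section \ref{sec_proofs}.

\section{The method}\label{sec_met}

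We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of either Hilbert space, $\|\cdot\|_p$ for the norm of $L^p(\R^q)$, and $\mathcal F[K](s)=\int e^{-\ii s^\top z}K(z)\,dz$. Given an orthonormal basis $\{\phi_l\}$ of $\mathcal H_2$ and positive weights $\{a_l\}$, put $\|w\|_{\mathcal A}^2=\sum_l a_l\langle w,\phi_l\rangle^2$. For a fixed weight function $\omega$, let
\[
V=U\omega(Z),\qquad X=(V,Z,W),
\]
and let $X_j=(V_j,Z_j,W_j)$, $1\le j\le n$, be the sample. The number of pairs is $N=n(n-1)/2$.

\subsection{The idea behind the proof}

Consider a sum $S=\sum_{j<k}\xi_{jk}$, where $\xi_{jk}=\xi(X_j,X_k)$ and the symmetric function $\xi$ has mean zero in each argument. Split it as
\begin{equation}\label{split}
S=\xi_{12}+A_1+A_2+B,\qquad A_j=\sum_{k\geq3}\xi_{jk},\qquad B=\sum_{3\le j<k}\xi_{jk}.
\end{equation}
The variable $\xi_{12}$ is orthogonal to every function of the sample that omits $X_1$ or omits $X_2$. Therefore
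\begin{equation}\label{key}
\E\big[\xi_{12}\,e^{\ii t(S-\xi_{12})}\big]
=\E\big[\xi_{12}\,(e^{\ii tA_1}-1)(e^{\ii tA_2}-1)\,e^{\ii tB}\big].
\end{equation}
Two small factors have been gained, and it is now enough to take absolute values. After this, a Taylor expansion in $\xi_{12}$ shows that $\E[Se^{\ii tS}]$ is close to $\ii t\,\E[Qe^{\ii tS}]$, where $Q=\sum_{j<k}\xi_{jk}^2$. When $Q$ is close to $1$, this is the differential equation of $e^{-t^2/2}$.

\subsection{The test statistic}

For a kernel $K$ on $\R^q$ and a bandwidth $h=h_n>0$, define
\[
K_{jk}=K\big((Z_j-Z_k)/h\big),\qquad
\varphi_{jk}=\exp\big(-\|W_j-W_k\|_{\mathcal A}^2/2\big),
\]
and $H_{jk}=\langle V_j,V_k\rangle K_{jk}\varphi_{jk}$. Once the common normalizing factors are cancelled, the statistic $I_n(h)/v_n(h)$ of MP reads
\begin{equation}\label{stat}
T_n=\frac{\sum_{j<k}H_{jk}}{\big(\sum_{j<k}H_{jk}^2\big)^{1/2}},
\end{equation}
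with the convention $0/0=0$. The test rejects (\ref{null}) if $T_n\ge z_{1-\alpha}$, the standard normal quantile of order $1-\alpha$.

\section{Asymptotic theory}\label{sec_asy}

\subsection{The asymptotic critical values}

We work under the following relaxed forms of Assumptions D and K of MP.

\begin{hpD}\leavevmode
\begin{enumerate}
\item[(a)] $X_1,\dots,X_n$ are independent copies of $X$, and $m=\E\|V\|^4<\infty$.
\item[(b)] $Z$ has a density $f\in L^2(\R^q)$, and the sequence $\{a_l\}$ is bounded.
\item[(c)] For some positive constants $\underline\sigma^2$ and $\overline\sigma^2$, almost surely,
\[
\E\big[\langle V_1,V_2\rangle^2\mid Z_1,W_1,Z_2,W_2\big]\ge\underline\sigma^2,
\qquad \E\big[\|V\|^2\mid Z,W\big]\le\overline\sigma^2 .
\]
\end{enumerate}
\end{hpD}

\begin{hpK}\leavevmode
\begin{enumerate}
\item[(a)] $K$ is a bounded probability density with $K(-z)=K(z)$.
\item[(b)] $h\to0$ and $nh^q\to\infty$.
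\end{enumerate}
\end{hpK}

\begin{theor}\label{th_null}
If Assumptions D$'$ and K$'$ and the hypothesis (\ref{null}) hold, then $T_n$ converges in law to $N(0,1)$. In particular, $\mathbb P(T_n\ge z_{1-\alpha})\to\alpha$.
\end{theor}

\begin{rem}\label{rem_full}
This contains Theorem 3.1 of MP. Condition D$'$(a) and the lower bound in D$'$(c) are among their assumptions, and the rest follows as below.
\begin{itemize}
\item They require that $f$ be bounded, or that $|\mathcal F[f]|^{2-a}$ be integrable for some $a\in(0,1]$. Either condition gives $f\in L^2$, the second by Plancherel's theorem since $|\mathcal F[f]|\le1$.
\item They require $\E[\|V\|^\nu\mid Z,W]\le C$ for some $\nu>2$. By Jensen's inequality one can take $\overline\sigma^2=C^{2/\nu}$.
\item Their weights $a_l$ are summable, hence bounded. Their kernel is a product of symmetric densities of bounded variation, hence is bounded and even. Their bandwidth satisfies $h\to0$ and $nh^q/\ln n\to\infty$.
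\end{itemize}
Their remaining conditions, that $\E\|W\|^2<\infty$ and that $\mathcal F[K]$ be positive and integrable, are not needed under the null hypothesis. Thus the Epanechnikov kernel and the unweighted norm $a_l\equiv1$, both of which appear in their simulations, are allowed.
\end{rem}

\begin{rem}\label{rem_hall}
The criterion of \citet{Hall} includes the condition $\E H_{12}^4=o\big(n(\E H_{12}^2)^2\big)$, which the assumptions of MP do not imply. Take $q=1$, $W=0$, $Z$ uniform on $(0,1)$, $K$ Gaussian and $h=n^{-3/4}$. Given $Z$, let $V$ be real and symmetric, with $|V|=Z^{-3/4}$ with probability $Z^{9/4}$ and $|V|=1$ otherwise. Then
\[
|V|\ge1,\qquad \E[|V|^3\mid Z]\le2,\qquad Z^{-3/4}\le\E[V^4\mid Z]\le1+Z^{-3/4},
\]
so their assumptions hold. Here $\E H_{12}^2=O(h)$, while the event $\{Z_1,Z_2\le h\}$ gives $\E H_{12}^4\ge ch^{1/2}$ for some $c>0$. Hence $\E H_{12}^4/\{n(\E H_{12}^2)^2\}$ grows at least like $n^{1/8}$.
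\end{rem}

\subsection{The consistency of the test}

Consider now the alternatives $U=U^0+r_n\delta(Z,W)$, where $\E[U^0\mid Z,W]=0$. A constant sequence $r_n$ gives a fixed alternative. Put $V^0=U^0\omega(Z)$ and $D=\delta(Z,W)\omega(Z)$, so that $V=V^0+r_nD$.

\begin{theor}\label{th_alt}
Let Assumption D$'$ hold for $(V^0,Z,W)$, with $\sum_l a_l<\infty$, and let Assumption K$'$ hold, with $\mathcal F[K]$ positive and integrable. If $0<\E\|D\|^4<\infty$ and $r_n^2nh^{q/2}\to\infty$, then $T_n\to+\infty$ in probability.
\end{theor}

By Remark \ref{rem_full}, this contains Theorem 3.2 of MP. It plays no part in the proof of Theorem \ref{th_null}.

{\small
\begin{thebibliography}{99}

\bibitem[Barbour and Eagleson(1985)]{BE}
Barbour, A. D. and G. K. Eagleson (1985): ``Multiple comparisons and sums of dissociated random variables,'' \emph{Adv. Appl. Probab.}, 17, 147--162.

\bibitem[Barbour et~al.(1989)]{BKR}
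Barbour, A. D., M. Karo\'nski, and A. Ruci\'nski (1989): ``A central limit theorem for decomposable random variables with applications to random graphs,'' \emph{J. Combin. Theory Ser. B}, 47, 125--145.

\bibitem[Chen and R\"ollin(2010)]{CR}
Chen, L. H. Y. and A. R\"ollin (2010): ``Stein couplings for normal approximation,'' arXiv:1003.6039.

\bibitem[Da~Prato(2006)]{DaP}
Da Prato, G. (2006): \emph{An Introduction to Infinite-Dimensional Analysis}, Springer.

\bibitem[de~Jong(1987)]{dJ}
de Jong, P. (1987): ``A central limit theorem for generalized quadratic forms,'' \emph{Probab. Theory Related Fields}, 75, 261--277.

\bibitem[D\"obler and Peccati(2019)]{DP}
D\"obler, C. and G. Peccati (2019): ``Quantitative CLTs for symmetric $U$-statistics using contractions,'' \emph{Electron. J. Probab.}, 24, no.~5, 1--43.

\bibitem[Hall(1984)]{Hall}
Hall, P. (1984): ``Central limit theorem for integrated square error of multivariate nonparametric density estimators,'' \emph{J. Multivariate Anal.}, 14, 1--16.

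\bibitem[Jammalamadaka and Janson(1986)]{JJ}
Jammalamadaka, S. R. and S. Janson (1986): ``Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances,'' \emph{Ann. Probab.}, 14, 1347--1358.

\bibitem[Liu(2026)]{Liu}
Liu, W. (2026): ``Normal approximation for U-statistics with cross-sectional dependence,'' \emph{J. Econometrics}, 258, 106325.

\bibitem[Maistre and Patilea(2014)]{MP}
Maistre, S. and V. Patilea (2014): ``Testing for the significance of functional covariates in regression models,'' arXiv:1406.6227.

\bibitem[Rinott and Rotar(1997)]{RR}
Rinott, Y. and V. Rotar (1997): ``On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted $U$-statistics,'' \emph{Ann. Appl. Probab.}, 7, 1080--1105.

\bibitem[Robins et~al.(2015)]{Robins}
Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2015): ``Asymptotic normality of quadratic estimators,'' arXiv:1512.02280.

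\bibitem[Stein(1972)]{Stein}
Stein, C. (1972): ``A bound for the error in the normal approximation to the distribution of a sum of dependent random variables,'' \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, 2, 583--602.

\bibitem[Tikhomirov(1980)]{Tikh}
Tikhomirov, A. N. (1980): ``On the convergence rate in the central limit theorem for weakly dependent random variables,'' \emph{Theory Probab. Appl.}, 25, 790--809.

\bibitem[van~der Vaart and Wellner(2011)]{vdVW}
van der Vaart, A. and J. A. Wellner (2011): ``A local maximal inequality under uniform entropy,'' \emph{Electron. J. Stat.}, 5, 192--203.

\end{thebibliography}
}

\section{Technical results and proofs}\label{sec_proofs}

Multiplying $K$ by a positive constant does not change $T_n$, so we rescale it to have $0\le K\le1$. Two numbers govern the argument:
\[
\kappa=\sup_{z\in\R^q}\E\big[K\big((z-Z)/h\big)\|V\|^2\big],
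\qquad \tau=(\E H_{12}^2)^{1/2}.
\]

\begin{lem}\label{lem}
Under Assumptions D$'$ and K$'$, $\kappa/\tau\to0$ and $n\tau^2\to\infty$.
\end{lem}

\begin{proof}
It suffices to show that $\kappa=o(h^{q/2})$ and $\liminf h^{-q}\tau^2>0$. Split $f$ at a level $M$ and apply the Cauchy--Schwarz inequality to the upper part:
\[
\kappa\le\overline\sigma^2\sup_z\int K\Big(\frac{z-y}{h}\Big)f(y)\,dy
\le\overline\sigma^2\Big(Mh^q\|K\|_1+h^{q/2}\|K\|_2\,\|f\mathbf 1_{\{f>M\}}\|_2\Big).
\]
With $M=h^{-q/4}$, both terms are $o(h^{q/2})$.

Next, fix $R$ with $\mathbb P(\|W\|_{\mathcal A}\le R)>0$, and let $g$ be the density of the measure $\mathbb P(Z\in\cdot\,,\ \|W\|_{\mathcal A}\le R)$. Then $0\le g\le f$, so $g$ is a nonzero element of $L^2$. If $\|W_1\|_{\mathcal A}$ and $\|W_2\|_{\mathcal A}$ are at most $R$, then $\varphi_{12}^2\ge e^{-4R^2}$. Hence
\[
h^{-q}\tau^2\ge\underline\sigma^2h^{-q}\,\E[K_{12}^2\varphi_{12}^2]
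\ge\underline\sigma^2e^{-4R^2}\int K^2(u)\int g(z+hu)g(z)\,dz\,du.
\]
The inner integral tends to $\|g\|_2^2>0$ by continuity of translations in $L^2$, and Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_null}]
For $n$ large enough that $\tau>0$, put
\[
\xi_{jk}=\frac{H_{jk}}{\tau\sqrt N},\qquad S=\sum_{j<k}\xi_{jk},\qquad Q=\sum_{j<k}\xi_{jk}^2 .
\]
Then $T_n=S/\sqrt Q$ and $\E Q=N\E\xi_{12}^2=1$.

\medskip\noindent\emph{Step 1: the denominator.}
We have $\E H_{12}^4\le m^2$. Also $\E[H_{12}^2\mid X_1]\le\kappa\|V_1\|^2$, so that $\E[H_{12}^2H_{13}^2]\le\kappa^2m$. Terms indexed by disjoint pairs are independent, and each pair meets fewer than $2n$ others. By Lemma \ref{lem},
\begin{equation}\label{varQ}
\Var Q\le N\E\xi_{12}^4+2nN\,\E[\xi_{12}^2\xi_{13}^2]
\le\frac{m^2+2n\kappa^2m}{N\tau^4}\longrightarrow0.
\end{equation}
Thus $\E|Q-1|\to0$. By Cauchy--Schwarz, (\ref{varQ}) also gives $N\E|\xi_{12}|^3\le(N\E\xi_{12}^4)^{1/2}\to0$.

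\medskip\noindent\emph{Step 2: removing a pair.}
Given $(Z_2,W_2)$ and all the $X_j$ with $j\ne2$, the variable $\xi_{12}$ is linear in $V_2$, whose conditional mean is zero by (\ref{null}). So $\xi_{12}$ is orthogonal to every square integrable function of the sample that omits $X_2$, and likewise to every one that omits $X_1$.

With the notation (\ref{split}), this has two consequences. First, the terms of $A_1$ are orthogonal, so $\E A_1^2=(n-2)/N$. Second, (\ref{key}) holds, because each of the three additional terms $e^{\ii t(A_1+B)}$, $e^{\ii t(A_2+B)}$ and $e^{\ii tB}$ on its right side omits $X_1$ or $X_2$. Now
\[
|H_{12}A_1A_2|\le\tfrac12K_{12}\|V_2\|^2A_1^2+\tfrac12K_{12}\|V_1\|^2A_2^2 .
\]
Since $A_1$ omits $X_2$, integrating over $X_2$ first gives $\E[K_{12}\|V_2\|^2A_1^2]\le\kappa\,\E A_1^2$. The other term is symmetric. From (\ref{key}) and $|e^{\ii x}-1|\le|x|$ we obtain
\begin{equation}\label{pair}
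N\,\big|\E\big[\xi_{12}e^{\ii t(S-\xi_{12})}\big]\big|
\le t^2N\,\E|\xi_{12}A_1A_2|
\le t^2\,\frac{(n-2)\kappa}{\tau\sqrt N}\le\sqrt2\,t^2\,\frac\kappa\tau .
\end{equation}

\medskip\noindent\emph{Step 3: the differential equation.}
Let $\psi(t)=\E e^{\ii tS}$. All pairs play the same role in $S$ and $Q$, so
\[
\psi'(t)+t\,\E[Qe^{\ii tS}]=\ii N\,\E\big[\xi_{12}(1-\ii t\xi_{12})e^{\ii tS}\big].
\]
The factor $1-\ii t\xi_{12}$ differs from $e^{-\ii t\xi_{12}}$ by at most $t^2\xi_{12}^2/2$. Hence, by (\ref{pair}),
\[
|\psi'(t)+t\psi(t)|\le|t|\,\E|Q-1|+\frac{t^2}{2}\,N\E|\xi_{12}|^3+\sqrt2\,t^2\,\frac\kappa\tau .
\]
By Step 1 and Lemma \ref{lem}, the right side tends to zero uniformly on bounded intervals. Since $\psi(0)=1$, for every $t$,
\[
e^{t^2/2}\psi(t)-1=\int_0^te^{s^2/2}\{\psi'(s)+s\psi(s)\}\,ds\longrightarrow0.
\]
By L\'evy's continuity theorem, $S$ converges in law to $N(0,1)$. So does $T_n=S/\sqrt Q$, because $Q\to1$ in probability.
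\end{proof}

\begin{proof}[Proof of Theorem \ref{th_alt}]
We use two textbook facts \citep[Chapter 1]{DaP}. A finite signed Borel measure on a separable Hilbert space is determined by its Fourier transform. Moreover, for positive summable weights $a_l$, there is a Gaussian law $\mu$ on $\mathcal H_2$ with Fourier transform $\exp(-\|w\|_{\mathcal A}^2/2)$, and $\mu$ charges every nonempty open set.

Define $H_{jk}$ and $\tau$ with $V=V^0+r_nD$, and let $\theta=\E H_{12}$. We start from the Fourier representation on which MP based their test. Since $Z_1-Z_2$ has a density, the inversion formula for $K_{12}$ holds almost surely. By Fubini's theorem, for every real square integrable $u(X)$,
\begin{multline}\label{psd}
\E[H_{12}u(X_1)u(X_2)]\\
=\Big(\frac h{2\pi}\Big)^q\iint\big\|\E\big[u(X)Ve^{\ii(s^\top Z+\langle x,W\rangle)}\big]\big\|^2\,\mathcal F[K](hs)\,ds\,d\mu(x)\ \ge0,
\end{multline}
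the norm being that of the complexification of $\mathcal H_1$. For $u=1$, the inner expectation is $r_n\Psi(s,x)$, where $\Psi(s,x)=\E[De^{\ii(s^\top Z+\langle x,W\rangle)}]$. The function $\Psi$ is continuous. It is not identically zero, by Fourier uniqueness applied to the coordinates of $D$, which is a nonzero function of $(Z,W)$. As $\mathcal F[K](hs)\to\|K\|_1>0$, Fatou's lemma gives $\theta\ge c\,r_n^2h^q$ for some $c>0$ and all large $n$.

By Cauchy--Schwarz, $\E K_{12}\le h^q\|K\|_1\|f\|_2^2$, and then $\E[K_{12}\|D_1\|^2]=O(h^{q/2})$. Conditioning on the covariates, we get
\begin{align*}
\tau^2&\le4\,\E\big[K_{12}(\overline\sigma^2+r_n^2\|D_1\|^2)(\overline\sigma^2+r_n^2\|D_2\|^2)\big]\\
&=O(h^q+r_n^2h^{q/2}+r_n^4).
\end{align*}
Therefore
\begin{equation}\label{snr}
\frac{\tau}{n\theta}=O\Big(\frac1{r_n^2nh^{q/2}}+\frac1{nh^q}\Big)\longrightarrow0.
\end{equation}

Now take $u(X_1)=\E[H_{12}\mid X_1]$ and $b=\E u(X)^2=\E[H_{12}H_{13}]$. Apply the Cauchy--Schwarz inequality first to the nonnegative form (\ref{psd}), with the functions $u$ and $1$, and then in $L^2$:
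\[
b^2=\big(\E[H_{12}u(X_1)]\big)^2\le\theta\,\E[H_{12}u(X_1)u(X_2)]\le\theta\tau b .
\]
So $b\le\theta\tau$. Counting pairs as in (\ref{varQ}) and using (\ref{snr}),
\[
\Var\sum_{j<k}H_{jk}\le N\tau^2+2nN\theta\tau=o(N^2\theta^2).
\]
The numerator of (\ref{stat}) is thus $N\theta\{1+o_{\mathbb P}(1)\}$, and its denominator is $O_{\mathbb P}(\tau\sqrt N)$ by Markov's inequality. Since $\theta\sqrt N/\tau\to\infty$ by (\ref{snr}), $T_n\to+\infty$ in probability.
\end{proof}

\end{document}
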